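# Sharp Links Between the Errors of the Gumbel Trick and Its Relatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a potential function after adding unary Gumbel noise gives an approximate sample from the Gibbs distribution. Averaging the maximum value gives the Gumbel, Weibull and Fréchet upper bounds on the log partition function. We determine how tight these bounds can be when the sample is inaccurate. Among models on $n$ binary variables with sampling error at least $K$ in KL divergence, the smallest gap has order $K^{3/2}/n$ for the Gumbel trick and $K^2/n$ for each Weibull trick. For each Fréchet trick it is exponentially small in $K$. The lower bounds hold for every model, and one explicit model attains all three rates at once. We also prove a strengthened form of a variance inequality observed empirically by Balog et al. (2017), and a Rényi divergence bound whose constant is optimal for every $n\ge2$.

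## 1 Introduction

A potential function $\phi$ on a finite product space defines a Gibbs distribution $p(\mathbf x)=e^{\phi(\mathbf x)}/Z$. Low-rank perturb-and-MAP methods add independent Gumbel noise to the unary potentials and call a MAP solver. The maximizer, whose law we denote by $q$, stands in for a sample from $p$. The maximum value is used to bound $\ln Z$ from above.

Balog et al. (2017) embedded this bound in a family $\mathcal U(\alpha)$, comprising the Fréchet ($-1<\alpha<0$), Gumbel ($\alpha=0$) and Weibull ($\alpha>0$) tricks. They also showed that the gap of the Gumbel bound and the sampling error $\mathrm{KL}(q\|p)$ add up to the error of an entropy bound. That identity does not say how the total is divided. In particular, it leaves open whether a bound can be nearly exact on a model where the samples are far from $p$. We answer this question, and the answer depends on the sign of $\alpha$.

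The contributions are:

1. A lower bound on the Gumbel gap in terms of the sampling error, for all models and alphabets (Section 3.1), with a sharp companion inequality for very small gaps (Section 3.3).
2. A stronger lower bound for the Weibull tricks on binary variables, which also bounds the variance of the perturbed maximum (Section 3.2).
3. Examples that match these bounds and show that no polynomial lower bound holds for any Fréchet trick (Section 4).

**Background and Related work.** Papandreou & Yuille (2011) proposed using $q$ in place of $p$. The Gumbel upper bound is due to Hazan & Jaakkola (2012). For subsets of the cube it appears in Barvinok & Samorodnitsky (2007), and Augeri (2019) proves a closely related transport inequality with equality for product measures. Hazan et al. (2013) turned the bound into a sequential sampler. Maji et al. (2014) proved the entropy bound, and Hazan et al. (2016) studied concentration of the maximum.

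The closest results are Propositions 11 and 12 of Balog et al. (2017). The first is the identity above. The second bounds a sampling error by the gap of a *lower* bound on $\ln Z$, for noise scaled by $1/n$. We know of no earlier result that controls $\mathrm{KL}(q\|p)$ by the gap of an upper bound.

Several tools are borrowed. The sequential sample of Section 3.1 underlies Theorem 1 of Hazan & Jaakkola (2012), and is the "exact guide" of Liu & Yin (2026). Anti-concentration through small changes to the noise is in the spirit of Mulmuley et al. (1987) and Chatterjee (2019). The two-copy induction in Appendix B follows the pattern of weak transport inequalities (Marton, 1996; Samson, 2003). The curvature bound in Appendix C is akin to the differential consistency of Abernethy et al. (2015).

## 2 Relating the Errors

This section fixes notation and states the main result.

**Notation.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ with $|\mathcal X_i|\le k$, where $k\ge2$. Let $\phi:\mathcal X\to[-\infty,\infty)$ be not identically $-\infty$. The variables $\gamma_i(a)$, $a\in\mathcal X_i$, are i.i.d. Gumbel with mean $0$ and scale $1$, and $c$ is the Euler–Mascheroni constant. Put

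$$U=\max_{\mathbf x}\Big\{\phi(\mathbf x)+\sum_i\gamma_i(x_i)\Big\},$$

and let $\mathbf x^*\sim q$ be the maximizer. Ties have probability zero and are broken by a fixed rule. With $c_\alpha=c+\alpha^{-1}\ln\Gamma(1+\alpha)$, the bounds are

$$\mathcal U(0)=\mathbb E U,\qquad \mathcal U(\alpha)=nc_\alpha-\frac1\alpha\ln\mathbb E e^{-\alpha U}\quad(\alpha>-1,\ \alpha\ne0).$$

The *gap* is $G(\alpha)=\mathcal U(\alpha)-\ln Z$. The *entropy error* is $\Delta=B-H(q)$, where $B=\sum_i\mathbb E\gamma_i(x_i^*)$.

By Propositions 4, 5, 6 and 11 of Balog et al. (2017), $G$ is nonnegative and continuous at $0$, and

$$\mathcal U'(0)=\tfrac12\big(n\pi^2/6-\operatorname{var}U\big),\qquad \Delta=G(0)+\mathrm{KL}(q\|p).\tag{1}$$

**Theorem 1.** *Let $G^*_\alpha(n,K)$ be the infimum of $G(\alpha)$ over potentials on $\{0,1\}^n$ with $\mathrm{KL}(q\|p)\ge K$. There is an absolute constant $C$ such that the following holds for $C\le K\le n/C$, with absolute implied constants.*

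| Trick | $G^*_\alpha(n,K)$ | For fixed $\alpha$ and $K=\Theta(n)$ |
|---|---|---|
| Weibull, $\alpha>0$ | $\Theta\big((K^{3/2}+\min\{\alpha,1\}K^2)/n\big)$ | $\Theta(n)$ |
| Gumbel, $\alpha=0$ | $\Theta(K^{3/2}/n)$ | $\Theta(\sqrt n)$ |
| Fréchet, $-1<\alpha<0$ | $O\big(e^{-\alpha^2K/C}K^{3/2}/n\big)$ | $e^{-\Omega(n)}$ |

The proof is assembled in Section 4.1.

With exact expectations, one pass of the sequential sampler of Balog et al. (2017, Algorithm 1) accepts with probability $e^{-G(\alpha)}$. The same holds for its Gumbel predecessor. So on *every* binary model with $\mathrm{KL}(q\|p)=\Omega(n)$, the Gumbel sampler needs $e^{\Omega(\sqrt n)}$ passes in expectation and each Weibull sampler needs $e^{\Omega(n)}$. On some such models, each Fréchet sampler needs only $1+o(1)$.

## 3 Lower Bounds on the Gap

Sections 3.1 and 3.2 bound the gap in terms of $\Delta$, which is at least the sampling error by (1). Longer proofs appear in the appendices.

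### 3.1 The Gumbel Trick

**Theorem 2.** *Let $\kappa=2+3\ln(1+\ln k)$. There is an absolute constant $C_0$ such that every model satisfies*

$$\Delta\le C_0\,\kappa\,\max\big\{1,\,(nG(0))^{2/3}\big\}.$$

We compare $\mathbf x^*$ with an exact Gibbs sample $\mathbf y$ driven by the same noise. The variables $E_i(a)=e^{-\gamma_i(a)-c}$ are i.i.d. $\mathrm{Exp}(1)$. For $i=1,\dots,n$, let $p_i(a)=p(x_i=a\mid \mathbf x_{<i}=\mathbf y_{<i})$ and race the clocks $E_i(a)/p_i(a)$. Let $y_i$ be the winner and $\tau_i$ the winning time. Define the residual and the *lateness* of $a$ by

$$R_i(a)=E_i(a)-p_i(a)\tau_i,\qquad z_i(a)=R_i(a)/E_i(a)\in[0,1].$$

**Lemma 3.** *We have $\mathbf y\sim p$. Given $\mathbf y$, the variables $\tau_i$ and $R_i(a)$, $a\ne y_i$, are i.i.d. $\mathrm{Exp}(1)$. Moreover $G(0)=\mathbb EV$, where*

$$V=\max_{\mathbf x}\Big\{\phi(\mathbf x)-\phi(\mathbf y)+\sum_{i:\,x_i\ne y_i}\ln\frac{p_i(y_i)\tau_i}{p_i(x_i)\tau_i+R_i(x_i)}\Big\}\ge0.\tag{2}$$

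*Proof.* Condition on $\gamma_{<i}$ and let $p_i(b)>0$. The map $(\tau_i,R_i)\mapsto E_i$ takes the positive orthant linearly onto the event $y_i=b$. It has Jacobian $p_i(b)$ and preserves the sum of the coordinates. Thus $(y_i,\tau_i,R_i)$ has conditional density $p_i(b)\exp(-\tau_i-\sum_{a\neq b}R_i(a))$. Multiplying over $i$ proves the first two claims. Finally,

$$V=U-\phi(\mathbf y)-\sum_i\gamma_i(y_i)=U-\ln Z+\sum_i(\ln\tau_i+c),$$

and $\mathbb E\ln\tau_i=-c$. ∎

For a scale $r\in[1,n]$, we measure the departure of $\mathbf x^*$ from $\mathbf y$ by

$$W(r)=\sum_i\ln\Big(1+\frac nr\,z_i(x_i^*)\Big).$$

The next two lemmas are proved in Appendix A. They say that entropy error requires a large departure, and that a large departure forces a gap.

**Lemma 4.** *Let $\rho\in[1,n]$ and $r_j=\min\{2^j\rho,n\}$. Let $J$ be the first $j\ge0$ with $W(r_j)<r_j$, which exists because $W(n)\le n\ln2$. Then*

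$$\Delta\le\rho+(\kappa+7)\,\rho\,\mathbb E\big[(1+J)2^J\big].$$

**Lemma 5.** *For every $r\in[1,n]$,*

$$\mathbb P\big(W(r)\ge r\big)\le6\big(nG(0)/r^{3/2}\big)^{4/5}.$$

*Proof of Theorem 2.* Take $\rho=\min\{n,\max\{1,(nG(0))^{2/3}\}\}$. If $r_j=n$, then $\mathbb P(J>j)=0$. Otherwise $r_j\ge2^j(nG(0))^{2/3}$, and Lemma 5 gives $\mathbb P(J>j)\le6\cdot2^{-6j/5}$. Hence $\mathbb E[(1+J)2^J]$ is at most an absolute constant, and Lemma 4 applies. ∎

### 3.2 The Weibull Tricks

We first show that the family of bounds is ordered.

**Lemma 6.** *For every model, $\mathcal U$ is nondecreasing on $(-1,\infty)$.*

*Proof.* Let $\alpha\ne0$ and $Y=e^{-\alpha U}$, and write $\operatorname{Ent}Y=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$. Given $\gamma_{-i}$, the variable $U$ is a shifted Gumbel, so $Y$ is a multiple of $T^\alpha$ with $T\sim\mathrm{Exp}(1)$. The conditional version of $\operatorname{Ent}$ is therefore

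$$\operatorname{Ent}_iY=d_\alpha\,\mathbb E[Y\mid\gamma_{-i}],\qquad d_\alpha=\alpha\frac{\Gamma'(1+\alpha)}{\Gamma(1+\alpha)}-\ln\Gamma(1+\alpha).$$

Subadditivity of entropy states that $\operatorname{Ent}Y\le\sum_i\mathbb E\operatorname{Ent}_iY$ (Boucheron et al., 2013, Chapter 4). Differentiating $\mathcal U$ now gives $\alpha^2\mathcal U'(\alpha)=nd_\alpha-\operatorname{Ent}Y/\mathbb EY\ge0$. Continuity at $0$ finishes the proof. ∎

The increase to the right of $0$ can be quantified, as we prove in Appendix B.

**Theorem 7.** *For every model on $\{0,1\}^n$ and every $\alpha>0$,*

$$G(\alpha)\ge G(0)+\frac{\min\{\alpha,1\}}{16\pi^2}\cdot\frac{\Delta^2}{n}.$$

Balog et al. report that $\operatorname{var}U\le n\pi^2/6$ in all their experiments. This follows from Lemma 6 and (1), or directly from the Efron–Stein inequality. Letting $\alpha\downarrow0$ in Theorem 7 gives more.

**Corollary 8.** *For every model on $\{0,1\}^n$,*

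$$\operatorname{var}U\le\frac{n\pi^2}{6}-\frac{\Delta^2}{8\pi^2n}.$$

Thus the variance of the MAP values, which can be estimated without knowing $Z$, bounds both the Gumbel gap and the sampling error.

### 3.3 Very Small Gaps

Theorem 2 stops improving once $G(0)<1/n$. The following inequality, proved in Appendix C, covers that range. Write $D_s(p\|q)=\frac1{s-1}\ln\sum_{\mathbf x}p(\mathbf x)^sq(\mathbf x)^{1-s}$, with the sum taken over the common support of $p$ and $q$.

**Theorem 9.** *For $n\ge2$ and arbitrary finite alphabets,*

$$D_{n/(n-1)}(p\|q)\le n\,G(0).$$

*For each $n\ge2$, the factor $n$ cannot be decreased and the order $n/(n-1)$ cannot be increased.*

In particular $\mathrm{KL}(p\|q)\le nG(0)$, so $\|p-q\|_{\mathrm{TV}}\le\sqrt{nG(0)/2}$ by Pinsker's inequality.

## 4 Matching Examples

Both examples reward a set of negligible Gibbs mass. The reward is just large enough for the perturbed maximizer to move into the set, so the maximizer changes while the maximum barely does.

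### 4.1 Rewarding a Parity Code

Let $1\le r\le n/50$ be an integer and $m=\lfloor n/r\rfloor$. Choose $r$ disjoint blocks of $m$ coordinates. Let $\mathcal C\subset\{0,1\}^n$ consist of the configurations with even parity in every block.

**Proposition 10.** *There is $\delta>0$ such that $\phi=\delta\,\mathbf 1_{\mathcal C}$ satisfies $\mathrm{KL}(q\|p)\ge0.4r-1$ and*

$$\begin{aligned}
G(0)&\le6\sqrt r/m,\\
G(\alpha)&\le G(0)+\min\{\alpha,1\}\,r/m&&(\alpha>0),\\
G(\alpha)&\le87\,e^{-\alpha^2r/256}\sqrt r/m&&(-1<\alpha<0).
\end{aligned}$$

The proof is in Appendix D.

*Proof of Theorem 1.* For $C$ large enough, Theorem 2 and (1) give $G(0)=\Omega(K^{3/2}/n)$. Theorem 7 adds the Weibull term. For the upper bounds, apply Proposition 10 with $r=\lceil5K\rceil$ and use $m\ge n/(2r)$. ∎

The same model has $n\pi^2/6-\operatorname{var}U=2\mathcal U'(0)\le4r^2/n$. So the correction term in Corollary 8 also has the optimal order.

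*Remark.* The sampling error gives no upper bound on the gap. Take $\phi=0$ on $\mathcal C$ and $\phi=-\infty$ elsewhere. Then $q=p$ by symmetry, while in the notation of Appendix D, $G(0)=r\ln2-\mathbb EX_0\ge r(\ln2-1/m)$.

### 4.2 An Attractive Tree

When the sampling error has order $n$, pairwise interactions suffice.

**Example 11.** Take $n=2N+1$ binary variables $s,a_1,b_1,\dots,a_N,b_N$. Impose the hard attractive constraints $a_j\le s$ and $a_j=b_j$. On feasible configurations let $\phi=\theta s$, where $\theta=-N+6\sqrt N$.

Write $\ell_i=\gamma_i(1)-\gamma_i(0)$, a standard logistic variable. Then

$$U=\sum_i\gamma_i(0)+(\theta+Y)_+,\qquad Y=\ell_s+\sum_j(\ell_{a_j}+\ell_{b_j})_+.$$

Here $\mathbb EY=N$ and $\operatorname{var}Y\le(N+1)\pi^2/3<7N$. Chebyshev's inequality gives $q(s=1)\ge3/4$, whereas $p(s=1)\le2^Ne^\theta=e^{-\Omega(n)}$. So $\mathrm{KL}(q\|p)=\Omega(n)$. Since $Z\ge1$, we also have $G(0)\le\mathbb E(\theta+Y)_+\le9\sqrt N$.

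Now fix $\alpha=-\beta<0$. Let $u$ be the function $\mathcal U$ for a single pair constrained to be equal. That model has $u(0)=1$ and $\Delta=1-\ln2>0$, so $u(\alpha)<1$ by (1), Corollary 8 and Lemma 6. Bounding the maximum over $s\in\{0,1\}$ by a sum gives

$$e^{\beta\mathcal U(\alpha)}\le1+e^{\beta(\theta+Nu(\alpha))}.$$

Therefore $G(\alpha)\le e^{-\Omega(n)}$. ∎

## 5 Discussion

Decreasing $\alpha$ never loosens the bound on $\ln Z$, but it weakens what a tight bound implies about the samples. For a binary model, a bounded Weibull gap forces $\mathrm{KL}(q\|p)=O(\sqrt n)$, and a bounded Gumbel gap forces $\mathrm{KL}(q\|p)=O(n^{2/3})$. Both exponents are optimal. Even an exponentially small Fréchet gap permits $\mathrm{KL}(q\|p)=\Theta(n)$.

These statements concern exact expectations and do not count the cost of estimating them. Theorem 7 is proved only for binary variables, and for the Fréchet tricks we give only an upper bound on the smallest gap. For $K=o(n)$ the extremal model uses a global factor, and we do not know whether pairwise models can match it.

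# Appendix

## A The Gumbel lower bound

### A.1 Entropy error and lateness

*Proof of Lemma 4.* Put $Y_i(a)=\tau_i/E_i(a)$. Then $z_i(a)=1-p_i(a)Y_i(a)$. Since $\mathbb E\ln\tau_i=-c$, we have $\mathbb E\sum_i\ln Y_i(x_i^*)=B$.

Fix $i$ and $a$, condition on $\gamma_{<i}$, and abbreviate $Y=Y_i(a)$, $z=z_i(a)$, $w=p_i(a)$. The first of the other clocks to ring has rate $1-w$. Hence $Y\le1/w$, and for $0<t<1/w$,

$$\mathbb P(Y>t)=\frac1{1+(1-w)t}\le\frac1t.$$

On that interval $Y$ has density at most $t^{-2}$. The remaining mass $w$ is at $1/w$.

Let $\Lambda=kn/\rho$ and $\lambda=n/r_j\ge1$. We bound the expectation of $\min\{Y,\Lambda\}(1+\lambda z)^{-\kappa}$ in three parts.

1. The event $z=0$ contributes at most $1$.
2. The event $0<z\le\frac12$ contributes at most $\int_0^{1/2}(1-z)^{-1}(1+\lambda z)^{-2}\,dz\le2/\lambda$.
3. On $z>\frac12$, the choice of $\kappa$ gives $(1+\lambda z)^{-\kappa}\le4\lambda^{-2}(1+\ln k)^{-1}$. Since $\Lambda\le k\lambda2^j$, we also have $\mathbb E\min\{Y,\Lambda\}\le1+\ln\Lambda\le\lambda(1+\ln k)(1+j)$. This event contributes at most $4(1+j)/\lambda$.

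The total is at most $1+6(1+j)r_j/n$. For fixed $\mathbf x$, define

$$M_j(\mathbf x)=\prod_i\min\{Y_i(x_i),\Lambda\}\Big(1+\frac n{r_j}z_i(x_i)\Big)^{-\kappa},\qquad M(\mathbf x)=\sum_{j\ge0}2^{-j-1}e^{-6(1+j)r_j}M_j(\mathbf x).$$

Successive conditioning gives $\mathbb EM_j(\mathbf x)\le e^{6(1+j)r_j}$, so $\mathbb EM(\mathbf x)\le1$. Therefore

$$\mathbb E[q(\mathbf x^*)M(\mathbf x^*)]\le\sum_{\mathbf x}q(\mathbf x)\,\mathbb EM(\mathbf x)\le1.$$

By Jensen's inequality, $H(q)\ge\mathbb E\ln M(\mathbf x^*)$. Keeping only the term $j=J$ yields

$$H(q)\ge B-\sum_{i,a}\mathbb E\Big(\ln\frac{Y_i(a)}\Lambda\Big)_+-\mathbb E\big[\kappa W(r_J)+6(1+J)r_J+(1+J)\ln2\big].$$

The tail bound on $Y$ makes the double sum at most $nk/\Lambda=\rho$. The lemma follows from $W(r_J)<r_J$ and $1\le r_J\le2^J\rho$. ∎

### A.2 Lateness and the gap

*Proof of Lemma 5.* Write $\lambda=n/r$, $z_i^*=z_i(x_i^*)$ and $G=G(0)$. For $s>0$, let $F=\min\{V,s\}$. Given $\mathbf y$, formula (2) shows that $F$ is bounded, locally Lipschitz, and monotone in each $\tau_i$ and each $R_i(a)$. This justifies the two integrations by parts below, in which the boundary terms vanish.

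*Winning times.* By (2), $\tau_i\,\partial V/\partial\tau_i=z_i^*$ almost surely. Integrating against the exponential density gives

$$\mathbb E\Big[\mathbf 1_{V<s}\sum_iz_i^*\Big]=\mathbb E[F\xi],\qquad\xi=\sum_i(\tau_i-1).\tag{3}$$

Here $\mathbb E\xi^4=3n^2+6n\le9n^2$.

*Residuals.* Condition on $\mathbf y$ and $\tau$. For $a\ne y_i$ with $p_i(a)>0$, put $b=p_i(a)\tau_i$ and $u=R_i(a)/b$. These variables are independent, and $u$ is exponential with rate $b$. Also

$$u\ge z_i(a),\qquad-\partial V/\partial u=\mathbf 1_{x_i^*=a}\,(1-z_i(a)).$$

Let $\omega(u)=\lambda^{-1}\ln(1+\lambda u)$ and $\zeta_{ia}=\omega'(u)-b\,\omega(u)$. Since $\omega(0)=0$, we have $\mathbb E[-\omega\,\partial_uF]=\mathbb E[F\zeta_{ia}]$ and $\mathbb E\zeta_{ia}=0$. Sum over $(i,a)$ and remove the conditioning. Since $z_i^*=1$ whenever $p_i(x_i^*)=0$, we obtain

$$\mathbb E\Big[\mathbf 1_{V<s}\sum_i(1-z_i^*)\ln(1+\lambda z_i^*)\Big]\le\lambda\,\mathbb E[F\zeta],\qquad\zeta=\sum_{i,a}\zeta_{ia}.\tag{4}$$

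We have $0\le\omega'\le1$, $\int_0^\infty\omega'^2=1/\lambda$ and $\omega(u)^2\le u/\lambda$. Both terms defining $\zeta_{ia}$ are nonnegative, so conditionally

$$\mathbb E\zeta_{ia}^2\le2b/\lambda,\qquad\mathbb E\zeta_{ia}^4\le b/\lambda+2b^2/\lambda^2.$$

The numbers $b/\lambda$ sum to at most $S=\sum_i\tau_i/\lambda$, which satisfies $\mathbb ES=r$ and $\mathbb ES^2\le2r^2$. Conditional independence gives

$$\mathbb E\zeta^4\le\mathbb E\big[S+2S^2+3(2S)^2\big]\le29r^2.$$

*Conclusion.* For $z\in[0,1]$ we have $\ln(1+\lambda z)\le(1-z)\ln(1+\lambda z)+\sqrt\lambda\,z$. By (3), (4) and Hölder's inequality,

$$\mathbb E[\mathbf 1_{V<s}W(r)]\le\|F\|_{4/3}\big(\lambda\|\zeta\|_4+\sqrt\lambda\|\xi\|_4\big)\le s^{1/4}G^{3/4}\cdot\frac{5n}{\sqrt r}.$$

Markov's inequality now gives

$$\mathbb P(W(r)\ge r)\le G/s+5n\,s^{1/4}G^{3/4}r^{-3/2}.$$

If $G=0$, the right side vanishes. Otherwise take $s=G\,(nG/r^{3/2})^{-4/5}$. ∎

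## B The Weibull lower bound

By Lemma 6 we may assume $0<\alpha\le1$. Put $\varepsilon=\alpha/(16\pi^2)$, and let $h$ denote binary entropy. For $w\in[0,1]$ and $g=(g(0),g(1))\in\mathbb R^2$, write $\langle w,g\rangle=(1-w)g(0)+wg(1)$.

### B.1 One variable

**Lemma 12.** *Let $b:\mathbb R^2\to\mathbb R$ be bounded and measurable, and let $w:\mathbb R^2\to[0,1]$ be measurable. Suppose a measurable function $u$ satisfies $u(g)\ge b(g')+\langle w(g'),g\rangle$ for all $g,g'$. If $\gamma$ is a pair of independent mean-zero Gumbels, then*

$$c_\alpha-\frac1\alpha\ln\mathbb Ee^{-\alpha u(\gamma)}\ge\mathbb E\big[b(\gamma)+\langle w(\gamma),\gamma\rangle\big]+\varepsilon\big(\mathbb Eh(w(\gamma))\big)^2.$$

*Proof.* We may replace $u$ by $f(g)=\sup_{g'}\{b(g')+\langle w(g'),g\rangle\}\le u(g)$. This function has the form $g(0)+F(g(1)-g(0))$, where $F$ is convex with right derivative $F'\in[0,1]$. Choose a random $\theta\in[0,1]$ with $\mathbb P(\theta\le v)=F'(\operatorname{logit}v)$ for $0<v<1$. Comparing derivatives shows that, for a constant $A$,

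$$f=A+\mathbb E_\theta f_\theta,\qquad f_\theta(g)=\max\{g(0)+\ln\theta,\ g(1)+\ln(1-\theta)\}.$$

Each $f_\theta(\gamma)$ is a mean-zero Gumbel, so $A=\mathbb Ef(\gamma)$.

*Step 1: the gain from the spread of $\theta$.* Write $e^{-\gamma(0)-c}=Sv$ and $e^{-\gamma(1)-c}=S(1-v)$. Then $S\sim\mathrm{Gamma}(2,1)$, $v$ is an independent uniform variable, and $\gamma(1)-\gamma(0)=\operatorname{logit}v$. Moreover

$$e^{-f_\theta(\gamma)}=e^cS\,t_\theta(v),\qquad t_\theta(v)=\min\Big\{\frac v\theta,\frac{1-v}{1-\theta}\Big\}\in[0,1].$$

Direct integration gives $\int_0^1t_\theta^\alpha\,dv=1/(1+\alpha)$ and $\int_0^1(v-\frac12)t_\theta\,dv=(2\theta-1)/12$. By Cauchy–Schwarz, the second identity implies $\int\operatorname{var}_\theta(t_\theta)\,dv\ge\frac13\operatorname{var}\theta$. The map $t\mapsto t^{\alpha/2}$ has slope at least $\alpha/2$ on $(0,1]$, so

$$\int\operatorname{var}_\theta\big(t_\theta^{\alpha/2}\big)\,dv\ge\frac{\alpha^2}{12}\operatorname{var}\theta.$$

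Jensen's inequality now gives

$$\mathbb Ee^{-\alpha(f-A)}\le e^{\alpha c}\,\Gamma(2+\alpha)\int\big(\mathbb E_\theta t_\theta^{\alpha/2}\big)^2dv\le e^{\alpha c_\alpha}\Big(1-\frac{\alpha^2}{12}\operatorname{var}\theta\Big).$$

Abbreviate $b=b(\gamma)$ and $w=w(\gamma)$, and define the slack $d=f(\gamma)-b-\langle w,\gamma\rangle\ge0$. We have shown

$$c_\alpha-\frac1\alpha\ln\mathbb Ee^{-\alpha f}-\mathbb E[b+\langle w,\gamma\rangle]\ge\mathbb Ed+\frac\alpha{12}\operatorname{var}\theta.\tag{5}$$

*Step 2: $w$ is close to a threshold function.* Let $\bar\theta=\mathbb E\theta$, $v'=(v+\bar\theta)/2$, $\ell=\operatorname{logit}v$ and $\ell'=\operatorname{logit}v'$. Since $F(\ell')\ge b+w\ell'$ and $F$ is convex,

$$d\ge F(\ell)-F(\ell')-w(\ell-\ell')\ge(\ell-\ell')\big(\mathbb P(\theta\le v')-w\big).$$

Using $|\ell-\ell'|\ge2|v-\bar\theta|$ and $d\ge0$, we deduce

$$\begin{aligned}
(v-\bar\theta)(1-w)&\le d/2+(v-\bar\theta)\,\mathbb P(\theta>v')&&\text{if }v>\bar\theta,\\
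(\bar\theta-v)\,w&\le d/2+(\bar\theta-v)\,\mathbb P(\theta\le v')&&\text{if }v<\bar\theta.
\end{aligned}$$

Taking expectations,

$$T:=\mathbb E\big[|v-\bar\theta|\,|w-\mathbf 1_{v>\bar\theta}|\big]\le\tfrac12\mathbb Ed+2\operatorname{var}\theta.$$

So the right side of (5) is at least $\alpha T/24$.

*Step 3: entropy.* Apply $h(t)\le st+\ln(1+e^{-s})$ with $t=|w-\mathbf 1_{v>\bar\theta}|$ and $s=\lambda|v-\bar\theta|$. This gives $\mathbb Eh(w)\le\lambda T+\pi^2/(6\lambda)$ for all $\lambda>0$. Optimizing yields $T\ge\frac3{2\pi^2}(\mathbb Eh(w))^2$, which completes the proof. ∎

### B.2 Many variables

*Proof of Theorem 7.* All conditional expectations below are integrals over the remaining noise, so they are defined everywhere. Let

$$w_i=\mathbb P(x_i^*=1\mid\gamma_{\le i}),\qquad H_i=\mathbb E[h(w_i)\mid\gamma_{<i}],$$

$$u_i(g_{\le i})=(n-i)c_\alpha-\frac1\alpha\ln\mathbb E\big[e^{-\alpha U}\mid\gamma_{\le i}=g_{\le i}\big].$$

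We claim that for all $g_{\le i}$ and all $\gamma_{\le i}$,

$$u_i(g_{\le i})\ge\mathbb E\Big[\phi(\mathbf x^*)+\sum_{j\le i}g_j(x_j^*)+\sum_{j>i}\big(\gamma_j(x_j^*)+\varepsilon H_j^2\big)\,\Big|\,\gamma_{\le i}\Big].\tag{6}$$

Here $\mathbf x^*$ is the maximizer for the noise $\gamma$, while $g$ is arbitrary.

For $i=n$, (6) holds by the definition of a maximum. Assume it for $i$, and fix $g_{<i}$ and $\gamma_{<i}$. Its right side has the form $b(\gamma_i)+\langle w_i,g_i\rangle$ with $b$ bounded. Lemma 12 therefore gives (6) for $i-1$. At $i=0$ we obtain

$$\mathcal U(\alpha)\ge\mathcal U(0)+\varepsilon\sum_i\mathbb EH_i^2\ge\mathcal U(0)+\frac\varepsilon n\Big(\sum_i\mathbb EH_i\Big)^2.$$

It remains to show $\Delta\le\sum_i\mathbb EH_i$. Let $\nu$ be the law of $x_i^*$ given $\gamma_{<i}$. By the Gumbel trick, $\max_a\{\gamma_i(a)+\ln\nu(a)\}$ has conditional mean zero. Hence $\mathbb E\gamma_i(x_i^*)\le H(x_i^*\mid\gamma_{<i})$. The chain rule for mutual information gives

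$$H(q)=I(\mathbf x^*;\gamma)\ge\sum_iI(x_i^*;\gamma_i\mid\gamma_{<i})=\sum_i\big(H(x_i^*\mid\gamma_{<i})-\mathbb EH_i\big)\ge B-\sum_i\mathbb EH_i.\qquad∎$$

## C The Rényi bound

*Proof of Theorem 9.* Work on the support of $p$, which is also the support of $q$. For a real potential $\chi$ on this set, let $A(\chi)$ be the expected perturbed maximum and $q_\chi$ the law of the maximizer $\mathbf x^*$. The function $A$ is convex.

*Step 1: curvature.* We show that for any direction $\psi$, as $t\to0$,

$$0\le A(\chi+t\psi)-A(\chi)-t\,q_\chi\cdot\psi\le\frac{nt^2}2\operatorname{var}_{q_\chi}\psi+o(t^2).\tag{7}$$

Let $S(\mathbf x)=\chi(\mathbf x)+\sum_i\gamma_i(x_i)$. The middle expression in (7) is the expectation of

$$Q=\max_{\mathbf x}\{S(\mathbf x)+t\psi(\mathbf x)\}-S(\mathbf x^*)-t\psi(\mathbf x^*).$$

Define $Q_i\ge0$ in the same way, maximizing only over $\mathbf x^*$ and the configurations with $x_i\ne x_i^*$. Then $0\le Q\le\sum_iQ_i$.

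Condition on $\gamma_{-i}$. Almost surely, each feasible value $a$ has a unique best configuration $\mathbf x^a$ with $x_i=a$. Write its score as $M_a+\gamma_i(a)$. Then $\mathbf x^*=\mathbf x^a$ with probability proportional to $e^{M_a}$. For small $|t|$, adding $t\psi$ does not change the configurations $\mathbf x^a$, so the Gumbel trick gives

$$\begin{aligned}
\mathbb E[Q_i\mid\gamma_{-i}]&=\ln\mathbb E[e^{t\psi(\mathbf x^*)}\mid\gamma_{-i}]-t\,\mathbb E[\psi(\mathbf x^*)\mid\gamma_{-i}]\\
&=\frac{t^2}2\operatorname{var}(\psi(\mathbf x^*)\mid\gamma_{-i})+o(t^2).
\end{aligned}$$

For arbitrary $t$, put $s=|t|(\max\psi-\min\psi)$. Then $Q_i\le s$, and $Q_i=0$ if the largest score $M_a+\gamma_i(a)$ leads by more than $s$. Such a lead has probability

$$\sum_a\frac{e^{M_a-s}}{e^{M_a-s}+\sum_{a'\ne a}e^{M_{a'}}}\ge e^{-s}.$$

Thus $\mathbb E[Q_i\mid\gamma_{-i}]\le s^2$. Dominated convergence and the law of total variance give (7). In particular $\nabla A(\chi)=q_\chi$.

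*Step 2: duality.* For a strictly positive distribution $\mu$, let $\Phi(\mu)=\inf_\chi\{A(\chi)-\mu\cdot\chi\}$. The Gumbel upper bound and the Gibbs variational principle give $\Phi\ge H$. So $\Phi$ is finite and concave, hence continuous.

Since $A(\chi)\ge\max\chi$, the objective is coercive modulo constants. The infimum is therefore attained, at some $\chi$ with $q_\chi=\mu$. Take a direction $d$ with $\sum d=0$, and put $I=\sum d^2/\mu$. Use $\chi\pm t\,d/(n\mu)$ as a trial potential for $\mu\pm td$. By (7),

$$\Phi(\mu+td)+\Phi(\mu-td)-2\Phi(\mu)\le-t^2I/n+o(t^2).$$

The same second difference of $H$ is $-t^2I+o(t^2)$. A continuous function with nonpositive upper symmetric second derivative along every line is concave. Hence $\Phi-H/n$ is concave.

This function lies below the smooth function $A(\phi)-\mu\cdot\phi-H(\mu)/n$ and touches it at $\mu=q$. It therefore lies below the tangent plane there. Rearranging gives

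$$A(\phi)\ge\mu\cdot\phi+\Phi(\mu)+\tfrac1n\mathrm{KL}(\mu\|q).$$

Since $\Phi\ge H$, it follows that $G(0)\ge\frac1n\mathrm{KL}(\mu\|q)-\mathrm{KL}(\mu\|p)$. For $\mu\propto p^{n/(n-1)}q^{-1/(n-1)}$, the right side equals $\frac1nD_{n/(n-1)}(p\|q)$.

*Step 3: sharpness.* On $\{0,1\}^n$, let $\phi=\delta$ on configurations of even parity and $\phi=0$ elsewhere, with $\delta\downarrow0$. By symmetry, $p$ and $q$ are uniform on each parity class. If the coordinatewise maximizer of the noise is odd, correcting it costs $\min_i|\gamma_i(1)-\gamma_i(0)|$. This cost is independent of the parity and has density $n/2$ at $0$. Consequently

$$q(\text{even})-p(\text{even})\sim\frac{(n-1)\delta}4,\qquad G(0)\sim\frac{(n-1)\delta^2}8.$$

So $D_s(p\|q)\sim s(n-1)^2\delta^2/8$ and $D_s(p\|q)/G(0)\to s(n-1)$. This proves both optimality claims. ∎

## D The parity model

*Proof of Proposition 10.* Let $U_0=\sum_i\max_a\gamma_i(a)$, attained at $\boldsymbol\sigma$, and let $\ell_i=\gamma_i(1)-\gamma_i(0)$. Moving $\boldsymbol\sigma$ into $\mathcal C$ costs

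$$X=\sum_{\text{blocks odd under }\boldsymbol\sigma}\ \min_{i\in\text{block}}|\ell_i|.$$

Thus $U=U_0+(\delta-X)_+$, and $\mathbf x^*\in\mathcal C$ whenever $X<\delta$.

*An exact formula.* Tilt the law of the noise by $e^{-\alpha U_0}$, and use the coordinates $(S_i,v_i)$ from Appendix B.1. The tilt factorizes, with $i$-th factor proportional to $(S_it_i)^\alpha$, where $t_i=2\min\{v_i,1-v_i\}$. So $\boldsymbol\sigma$ remains uniform and independent of the $t_i$, and the variables $-\ln t_i$ become i.i.d. exponentials of rate $1+\alpha$.

We have $|\ell_i|=L(-\ln t_i)$, where $L(s)=\ln(2e^s-1)$ satisfies $L(0)=0$ and $1\le L'\le2$ on $[0,\infty)$. Under the tilt, $X$ therefore has the law of

$$X_\alpha=\sum_{j=1}^rL\Big(\frac{\eta_j}{m(1+\alpha)}\Big).$$

Here the $\eta_j$ are i.i.d. products of a fair bit and an independent $\mathrm{Exp}(1)$ variable, so $\mathbb E\eta_j=\frac12$ and $\mathbb E\eta_j^2=1$. Every trick is exact for the zero potential, which gives

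$$\mathcal U(\alpha)=n\ln2-\frac1\alpha\ln\mathbb Ee^{-\alpha(\delta-X_\alpha)_+},\qquad\mathcal U(0)=n\ln2+\mathbb E(\delta-X_0)_+.\tag{8}$$

Also $\ln Z\ge n\ln2$.

The bounds on $L'$ give $\mathbb EX_0\le r/m$ and $\operatorname{var}X_0\le3r/m^2$. Choose

$$\delta=\mathbb EX_0+4\sqrt r/m\le r/10.$$

*Sampling error.* Chebyshev's inequality gives $q(\mathcal C)\ge3/4$, while $p(\mathcal C)\le2^{-r}e^\delta$. By data processing,

$$\mathrm{KL}(q\|p)\ge\tfrac34(r\ln2-\delta)-\ln2\ge0.4r-1.$$

*Gumbel trick.* By (8), $G(0)\le\mathbb E(\delta-X_0)_+\le(4+\sqrt3)\sqrt r/m$.

*Weibull tricks.* By (8) and Jensen's inequality,

$$\mathcal U(\alpha)-\mathcal U(0)\le\mathbb E[X_0-X_\alpha]\le\frac\alpha{1+\alpha}\cdot\frac rm.$$

*Fréchet tricks.* Let $\alpha=-\beta$. If $\beta\sqrt r<1$, the claim follows from Lemma 6 and the Gumbel case. Otherwise, observe that

$$X_\alpha\ge X':=\sum_jN_j,\qquad N_j=L\big((1+\beta)\eta_j/m\big)\ge0.$$

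We have $\mathbb EX'\ge\mathbb EX_0+\beta r/(2m)$ and $\mathbb EN_j^2\le16/m^2$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, it follows that $\mathbb Ee^{-sN_j}\le\exp(-s\,\mathbb EN_j+8s^2/m^2)$ for $s\ge0$. With $s=\beta m/32\ge\beta$,

$$\mathbb Ee^{s(\delta-X')}\le\exp\Big(\frac{\beta\sqrt r}8-\frac{\beta^2r}{128}\Big)\le e^{1-\beta^2r/256}.$$

Finally, $\beta^{-1}(e^{\beta t_+}-1)\le s^{-1}e^{st}$ for all real $t$. Combining this with (8) and $\ln y\le y-1$ gives

$$G(-\beta)\le\frac1s\,\mathbb Ee^{s(\delta-X')}\le\frac{32e}{\beta m}\,e^{-\beta^2r/256}\le\frac{87\sqrt r}m\,e^{-\beta^2r/256}.\qquad∎$$
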